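# Support vector proliferation in two-layer ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Support vector proliferation is the event that every training point lies exactly on the margin of a maximum-margin classifier. For linear classifiers on $n$ isotropic Gaussian inputs, it sets in at dimension $d=2n\log n$. For ReLU networks, the known results need nearly orthogonal inputs, and hence $d\gtrsim n^2$. We determine the threshold for the maximum-margin two-layer ReLU network, for Gaussian inputs with $d/n\to\infty$, $K$ classes and an arbitrary labelling rule. Writing $N$ for the expected size of the largest class, we show that (i) proliferation has a sharp threshold at $d=2N\log n$; (ii) for two classes, this is also the sharp threshold for the global optimum to consist of two neurons given by a small convex program; and (iii) exact neural collapse has a sharp threshold at $d=2KN\log n$. The proofs combine leave-one-out estimates with explicit dual certificates.

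## 1 Introduction

A maximum-margin network is a network of least weight norm that classifies the training data with margin at least one. Consider samples $(x_i,y_i)_{i=1}^n$ in $\mathbb R^d\times\{1,\dots,K\}$ and networks $f(x)=\sum_{j=1}^m a_j\sigma(w_j\cdot x)$, where $a_j\in\mathbb R^K$ and $\sigma(t)=\max(t,0)$. The problem is

$$
\min\ \frac12\sum_{j=1}^m\big(\|a_j\|^2+\|w_j\|^2\big)\quad\text{s.t.}\quad \mu_i(f):=f_{y_i}(x_i)-\max_{l\ne y_i}f_l(x_i)\ge1\ \text{ for all } i. \tag{1}
$$

It describes the global minimizers of the cross-entropy loss as weight decay vanishes (Wei et al., 2019).

In high dimension, all the constraints of a maximum-margin problem can be tight. For two classes, the classifier is then the minimum-norm interpolator of the labels, so logistic and square loss lead to the same predictor. Ardeshir et al. (2021) located this transition at $d=2n\log n$ for the linear Euclidean support vector machine, and asked how far it extends beyond that model.

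For two-layer networks, proliferation has been proved under near-orthogonality, $\|x_i\|^2\gtrsim n\max_{j\ne l}|x_j\cdot x_l|$. Gaussian inputs satisfy this only when $d\gtrsim n^2\log n$. To our knowledge, the location of the threshold between $n$ and $n^2$ has been open, as has the form of the optimal network in that range.

**Contributions.** We locate the threshold for the global solutions of (1). Let $N$ be the expected size of the largest class.

- We prove that proliferation has a sharp threshold at $d=2N\log n$, and we count the points off the margin below it (Section 4). For two balanced classes, the threshold is half that of the linear model.
- For two classes, we solve (1) exactly above this threshold. The solution has two neurons and comes from a second-order cone program. Below the threshold, two neurons are never optimal (Section 5).
- We prove that the hidden layer collapses exactly to one point per class when $d$ exceeds $2KN\log n$, and not before (Section 6).

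Sections 2 and 3 review earlier work and fix notation. Proofs omitted from the main text are in the appendix.

## 2 Related work

**Support vector proliferation.** Muthukumar et al. (2021) identified the phenomenon. Hsu et al. (2021) characterized it by leave-one-out predictions, and we use a version of their criterion. Ardeshir et al. (2021) found the sharp Gaussian threshold, and we use their device of setting aside a block of points. Extensions cover multiclass linear models (Wang et al., 2021) and kernels (Kaushik et al., 2023). In all these works the features are fixed.

**Networks on nearly orthogonal data.** Gradient flow on homogeneous networks approaches KKT points of (1) (Lyu and Li, 2020). For leaky ReLU networks and nearly orthogonal data, Frei et al. (2023) show that KKT points have rank at most two and put all samples on the margin. Kou et al. (2023) and Smorodinsky et al. (2024) obtain equal margins for ReLU networks under similar assumptions. Two-neuron solutions also arise for orthogonally separable data (Phuong and Lampert, 2021) and orthogonal data (Boursier et al., 2022). These results cover KKT points or training limits. Ours concern global solutions, for which they lower the required dimension from order $n^2$ to the sharp value.

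**Convex formulations.** Two-layer training has convex formulations (Bach, 2017; Pilanci and Ergen, 2020), which are exponentially large in general. Closed forms are known for whitened data (Ergen and Pilanci, 2021), and polynomial-time approximations for Gaussian data (Kim and Pilanci, 2024). We certify exact optimality by bounding a dual vector entry by entry. Ribeiro et al. (2023) and Stefansson et al. (2026) use certificates of this kind to show that minimum-norm interpolators solve robust linear regression problems.

**Neural collapse.** Papyan et al. (2020) observed that trained networks map each class to nearly a single feature vector. Most explanations treat the features as free variables (e.g., Zhu et al., 2021). Hong and Ling (2024) study when a shallow network can realize collapsed features, and Jacot et al. (2025) prove approximate collapse for networks ending in linear layers. We determine when exact collapse is optimal with weight decay on both layers.

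## 3 Background

**Data.** The pairs $(x_i,y_i)$ are i.i.d. with $x_i\sim\mathcal N(0,I_d/d)$. The law of $y$ given $x$ is arbitrary and may depend on $n$. We require only that $\mathbb P(y=k)=\pi_k$ for fixed $\pi_1\ge\dots\ge\pi_K>0$. Throughout,

$$K\ge2,\qquad m=m(n)\ge K,\qquad N=\pi_1n,\qquad L=d/n\to\infty .$$

"With high probability" (w.h.p.) means with probability tending to one. Constants $C,c>0$ may depend on fixed parameters, but not on $n,d,m$ or the labelling rule.

**Normalization.** Rescaling each neuron shows that (1) is equivalent to minimizing $R(f)=\sum_j\|a_j\|\|w_j\|$. We discard zero neurons, take $\|w_j\|=1$, and write $\hat a=a/\|a\|$. Let $\mathbf 1_k$ be the $k$th basis vector of $\mathbb R^K$, and put

$$z_k=\mathbf 1_k-\tfrac1K(1,\dots,1),\qquad \omega=\|z_k\|=\sqrt{1-1/K}.$$

**Regular samples.** For a sample, let $I_k$ be the index set of class $k$. Put $n_k=|I_k|$ and $S_k=\sum_{i\in I_k}x_i$, and let $G$ be the Gram matrix. Set $\varepsilon=L^{-1/3}+n^{-1/3}$. A sample is *regular* if $\|G-I\|_{\rm op}\le\varepsilon$ and $|n_k-\pi_kn|\le\varepsilon n$ for all $k$.

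Let $\Omega$ be the event that the full sample and all leave-one-out samples are regular. The singular values of the data matrix lie in $1\pm2/\sqrt L$ with probability at least $1-2e^{-n/2}$ (Vershynin, 2018), so $\Omega$ holds w.h.p.

For a regular sample, let $x_i^*$ be the dual basis in its span, so that $x_i^*\cdot x_j=1\{i=j\}$. The vectors $u_k^0=\sum_{i\in I_k}x_i^*$ satisfy

$$u_k^0\cdot x_i=1\{y_i=k\},\qquad \|u_k^0\|^2\le n_k/(1-\varepsilon). \tag{2}$$

In particular, $\sum_kz_k\sigma(u_k^0\cdot x)$ is feasible, and (1) has a solution.

**Negligible errors.** A random array $(E_i)_{i\le n}$ is *negligible* if, for all fixed $\eta,M>0$, w.h.p. at most $ne^{-ML}$ indices have $|E_i|>\eta$. We call those indices *exceptional*, and write $A_i\approx B_i$ if the difference is negligible. When $L\ge c\log n$, there are w.h.p. no exceptional indices.

**Fields.** A superscript $(i)$ refers to the sample without point $i$. The *field* at $x_i$ is the vector $H_i\in\mathbb R^K$ with entries $H_i^k=S_k^{(i)}\cdot x_i$. All our thresholds come from its extreme values.

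**Lemma 1 (Extreme fields).** Fix $\eta>0$.

(a) For fixed $\lambda\ne0$ and $\tau>0$, w.h.p.
$$\#\{i:\lambda\cdot H_i>\tau\}\le n\exp\Big[-\Big(\frac{\tau^2}{2\sum_k\lambda_k^2\pi_k}-\eta\Big)L\Big].$$

(b) Fix $h\ne0$ and let $\mathcal I(h)=\sum_kh_k^2/(2\pi_k)$. If $\limsup \mathcal I(h)L/\log n<1$, then w.h.p. every class contains at least $ne^{-(\mathcal I(h)+\eta)L}$ points with $\|H_i-h\|_\infty\le\eta$.

## 4 Support vector proliferation

**Theorem 1 (Proliferation threshold).** Fix $\zeta,\eta>0$ and let $m\ge(K-1)n$.

(i) If $d\ge(2+\zeta)N\log n$, then w.h.p. every solution of (1) has $\mu_i(f)=1$ for all $i$.

(ii) If $d\le(2-\zeta)N\log n$, then w.h.p. every solution satisfies
$$ne^{-(1+\eta)d/(2N)}\le\#\{i:\mu_i(f)>1\}\le ne^{-(1-\eta)d/(2N)} .$$
The lower bound holds for every width $m\ge K$.

The key step is that the field determines the leave-one-out predictions, simultaneously for all solutions.

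**Lemma 2 (Leave-one-out predictions).** Let $E_i$ be the supremum of $\|f(x_i)-\sum_kz_k\sigma(H_i^k)\|$ over all solutions $f$ of (1) for the sample without point $i$. Then $(E_i)$ is negligible. In particular, uniformly over these solutions,

$$\mu_i(f)\approx\sigma(H_i^{y_i})-\max_{l\ne y_i}\sigma(H_i^l). \tag{3}$$

By (3), only a point's own class can push it beyond the margin. This is why $N$ replaces the $n$ of the linear threshold.

*Proof of Theorem 1.* Let $\eta'>0$ be small. Suppose every solution without point $i$ has $\mu_i>1$. Then deleting the point does not change the optimal value. Every solution of the full problem therefore solves the reduced one, and has $\mu_i>1$.

By (3), this happens for all non-exceptional $i\in I_1$ whose field is within $\eta'$ of $(1+4\eta',0,\dots,0)$. Lemma 1(b) counts these points and gives the lower bound in (ii).

Conversely, let $m\ge(K-1)n$ and let a solution $f$ have $\mu_i(f)>1$. We claim that $f$ solves the problem without point $i$. Otherwise, take a cheaper network $f'$ feasible for that problem. For small $t>0$, the network $(1-t)f+tf'$ is feasible for the full sample and cheaper than $f$. With its directions $(\hat a_j,w_j)$ fixed, minimizing the cost is a linear program with $(K-1)n$ constraints in nonnegative variables. A basic optimal solution has at most $(K-1)n$ neurons, contradicting the optimality of $f$.

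Thus, by (3), $i$ is exceptional or $H_i^{y_i}>1-\eta'$. Lemma 1(a) now gives the upper bound in (ii), without any restriction on $L/\log n$. Under the hypothesis of (i), that bound is less than one for small $\eta$. ∎

## 5 Exact solution for two classes

Let $K=2$, and label the classes by $s=\pm$, with $+$ the class of probability $\pi_1$. Every optimal $a_j$ is parallel to $z_1$. So (1) is equivalent to the scalar problem of minimizing $\sum_j|a_j|$ subject to $y_if(x_i)\ge1$.

A network *has two neurons* if all its neurons of the same sign share one direction. It then computes $\sigma(u_+\cdot x)-\sigma(u_-\cdot x)$ for some $u_\pm$. Feasibility forces $u_{y_i}\cdot x_i>0$, so the best such network solves the convex program

$$\min\ \|u_+\|+\|u_-\|\quad\text{s.t.}\quad u_{y_i}\cdot x_i\ge1,\quad (u_{y_i}-u_{-y_i})\cdot x_i\ge1\ \text{ for all } i. \tag{4}$$

**Theorem 2 (Two-neuron threshold).** Fix $\zeta>0$.

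(i) Let $d\ge(2+\zeta)N\log n$ and $m\ge2$. Then w.h.p. every solution of (1) has two neurons and computes $\sigma(u_+\cdot x)-\sigma(u_-\cdot x)$, where $(u_+,u_-)$ solves (4). This function interpolates the labels, so it is also the minimum-norm interpolating network.

(ii) Let $d\le(2-\zeta)N\log n$ and $m\ge3$. Then w.h.p. no solution has two neurons.

For a solution of (4), put $U_s=\|u_s\|$, $p_i=u_{y_i}\cdot x_i$ and $q_i=u_{-y_i}\cdot x_i$. Write the multipliers of the two constraints at $x_i$ as $\alpha_i-\gamma_i$ and $\gamma_i$. The KKT conditions give

$$\hat u_s=\sum_{i\in I_s}\alpha_ix_i-\sum_{i\in I_{-s}}\gamma_ix_i,\quad 0\le\gamma_i\le\alpha_i,\quad \gamma_iq_i=\alpha_i\sigma(q_i),\quad \alpha_i\big(p_i-\sigma(q_i)-1\big)=0. \tag{5}$$

Global optimality among all networks reduces to an almost exact test on each rescaled multiplier $b_i=U_{y_i}\alpha_i$.

**Lemma 3 (Entrywise certificate).** Let the sample be regular.

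(a) If $0<b_i<2p_i/(1+\varepsilon)$ for all $i$, the conclusion of Theorem 2(i) holds.

(b) If $b_i>2p_i/(1-\varepsilon)$ for some $i$, a feasible network with three neurons costs less than the value of (4).

The appendix shows that $b_i\approx p_i-H_i^{y_i}$. An own-class field above $1$ can therefore remove a support vector, while one below $-1$ can force a third neuron. The two tails appear at the same dimension, so the two thresholds agree.

## 6 Neural collapse

We return to general $K$. A network is *collapsed* if the hidden representation $(\sigma(w_j\cdot x_i))_j$ depends on $i$ only through $y_i$. Define

$$u_k=\arg\min\{\|u\|:\ u\cdot x_i=1\text{ for }i\in I_k,\ \ u\cdot x_i\le0\text{ for }i\notin I_k\}. \tag{6}$$

**Theorem 3 (Collapse threshold).** Fix $\zeta>0$ and let $m\ge K$.

(i) If $d\ge(2+\zeta)KN\log n$, then w.h.p. every solution of (1) is the network $\sum_kz_k\sigma(u_k\cdot x)$, up to permuting, rescaling and splitting neurons. In particular, it is collapsed.

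(ii) If $d\le(2-\zeta)KN\log n$, then w.h.p. no solution is collapsed.

Above the threshold, different classes have orthogonal representations, and the output weights point to the vertices of a regular simplex. The global optimum is found by solving $K$ quadratic programs. For balanced classes the threshold is $2n\log n$, whatever the fixed value of $K$.

## 7 Conclusion

For Gaussian inputs with $d/n\to\infty$, all training points reach the margin of the optimal two-layer ReLU network at $d=2N\log n$. Their representations collapse at $K$ times that dimension. Neither threshold depends on the labelling rule beyond the class proportions. Our results do not cover other KKT points, deeper networks or the regime $d=O(n)$.

# Appendix

## A Background: Proofs and additional details

We use two standard consequences of Gaussian concentration and Dudley's inequality (Vershynin, 2018). Let $x\sim\mathcal N(0,I_d/d)$.

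- **(G1)** For a fixed matrix $M$, the sub-Gaussian norm of $\|Mx\|$ is at most $C\|M\|_F/\sqrt d$.
- **(G2)** Let $v$ be an $\ell$-Lipschitz map into $\mathbb R^d$ from a subset of $\mathbb R^K$ of diameter $\rho$, with $\|v\|\le r$. Then $\sup_t|v(t)\cdot x|$ has sub-Gaussian norm at most $C(r+\ell\rho)/\sqrt d$.

Suppose that on $\Omega$ each $|E_i|$ is bounded by a variable of sub-Gaussian norm $o(L^{-1/2})$, uniformly in $i$. Then $(E_i)$ is negligible, by Markov's inequality applied to the number of exceptional indices. We always apply this by conditioning on a regular sample without point $i$, which is independent of $x_i$. For example, if $v^{(i)}$ depends only on that sample and has norm $o(\sqrt n)$, then $v^{(i)}\cdot x_i$ is negligible.

### Proof of Lemma 1

Put $\nu=\sum_k\lambda_k^2\pi_k$.

**Part (a).** Given a regular sample without $i$, the variable $\lambda\cdot H_i$ is centered Gaussian with variance $(1+o(1))\nu/L$. Apply the Gaussian tail bound and Markov's inequality.

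**Part (b).** Here $L=O(\log n)$. Take $\lambda_l=h_l/\pi_l$ and $\tau=\lambda\cdot h$, so that $\tau=\nu=2\mathcal I(h)$. Fix a class $k$. We first show that, for every $\eta'>0$, w.h.p.

$$\#\{i\in I_k:\lambda\cdot H_i>\tau\}\ge ne^{-(\mathcal I(h)+\eta')L}. \tag{A.1}$$

Let $J=\{1,\dots,\lfloor\varepsilon n\rfloor\}$, so $|J|=ne^{-o(L)}$. Put $\bar x=\mathbb E[\lambda_yx]$. Testing against unit vectors gives $\|\bar x\|\le C/\sqrt d$. Define

$$T=\sum_{j\notin J}(\lambda_{y_j}x_j-\bar x).$$

On $\Omega$ we have $\|T\|^2=(1+o(1))\nu n$. For $i\in J$, the vector $\sum_l\lambda_lS_l^{(i)}-T$ has norm $o(\sqrt n)$. Hence $\lambda\cdot H_i\approx T\cdot x_i$ on $J$.

Fix $\tau'>\tau$ close to $\tau$, and put $t=\tau'\sqrt{L/\nu}$. For a unit vector $e$, the halfspace $A_e=\{x:\sqrt d\,e\cdot x>t\}$ has probability $p\asymp e^{-t^2/2}/t$. We claim that for $e=T/\|T\|$ and a fresh pair $(x,y)$, w.h.p.

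$$\mathbb P(y=k,\ x\in A_e\mid T)\ge\pi_kp/2. \tag{A.2}$$

Work in $L^2$ of the law of $x$. Let $\chi(x)=\mathbb P(y=k\mid x)$ and $\phi=(1_{A_e}-p)1\{\|T\|^2\ge\nu n/2\}$. When the indicator equals one, the probability in (A.2) is $\pi_kp+\langle\chi,\phi\rangle$. Let $(e',\phi')$ come from an independent copy of $T$. Since $\|\chi\|\le1$,

$$\big(\mathbb E\langle\chi,\phi\rangle^2\big)^2\le\|\mathbb E\,\phi\otimes\phi\|^2=\mathbb E\langle\phi,\phi'\rangle^2 .$$

Given $e'$, the variable $e'\cdot T$ is a sum of independent centered terms of sub-Gaussian norm $O(d^{-1/2})$. So, outside an event of probability $2e^{-cd^{1/3}}=o(p^4)$, either $\langle\phi,\phi'\rangle=0$ or $|e\cdot e'|\le d^{-1/3}$.

Plackett's (1954) identity says that the derivative of $\mathbb P(A_e\cap A_{e'})$ in $\rho=e\cdot e'$ is $e^{-t^2/(1+\rho)}/(2\pi\sqrt{1-\rho^2})$. As $t^2=O(\log n)$, for $|\rho|\le d^{-1/3}$ this gives

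$$|\langle\phi,\phi'\rangle|\le Cd^{-1/3}t^2p^2=o(p^2).$$

Thus $\mathbb E\langle\chi,\phi\rangle^2=o(p^2)$, and (A.2) follows from Markov's inequality.

Given $T$, the number of $i\in J\cap I_k$ with $x_i\in A_e$ is binomial. Under (A.2) its mean is at least $|J|\pi_kp/2$, which tends to infinity if $\tau'$ is close enough to $\tau$. These points have $T\cdot x_i>(1-o(1))\tau'$. Removing the exceptional ones proves (A.1).

Finally, suppose a point counted in (A.1) has $\pm(H_i^l-h_l)>\eta$. Then for $\delta>0$,

$$(\lambda\pm\delta\mathbf 1_l)\cdot H_i>\tau\pm\delta h_l+\delta\eta .$$

The exponent in part (a) for this halfspace is $\mathcal I(h)+\delta\eta+O(\delta^2)$. Choose $\delta$ small, and then $\eta'$ smaller still. Such points are then a vanishing fraction of those in (A.1). ∎

## B Support vector proliferation: Proofs

We first show that the neurons of a solution concentrate near $K$ directions. For a regular sample and unit vectors $a\in\mathbb R^K$, $w\in\mathbb R^d$, define

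$$e_k=\frac{S_k}{\sqrt{n_k}},\qquad g_k(w)=\frac1{\sqrt{n_k}}\sum_{i\in I_k}\sigma(w\cdot x_i),\qquad F(a,w)=\frac1\omega\sum_k(a\cdot z_k)g_k(w),$$

$$\Delta(a,w)=\min_k\big(\|a-z_k/\omega\|+\|w-e_k\|\big).$$

The map $g=(g_k)_k$ is $\sqrt{1+\varepsilon}$-Lipschitz, vanishes at zero, and satisfies $g(e_k)=\mathbf 1_k+O(\varepsilon)$.

**Lemma 4.** $F(a,w)\le1+\varepsilon-c\,\Delta(a,w)^2$.

*Proof.* Let $e'$ be the part of the sum $e_k$ coming from points with $w\cdot x_i>0$. Regularity gives $\|e'\|^2+\|e_k-e'\|^2\le1+\varepsilon$. Therefore

$$g_k(w)=w\cdot e'=\tfrac12\big(1+\|e'\|^2-\|w-e'\|^2\big)\le1+\varepsilon-\tfrac14\|w-e_k\|^2. \tag{B.1}$$

Put $D=1+\varepsilon-F(a,w)$ and $t=\sum_kg_kz_k/\omega$. Since $F=a\cdot t$ and $z_k\cdot z_l=-\omega^2/(K-1)$ for $k\neq l$,

$$2D=\big(1+2\varepsilon-\|g\|^2\big)+\frac1{K-1}\sum_{k\ne l}g_kg_l+\|a-t\|^2 .$$

All three terms are nonnegative, and the first is at least $\varepsilon$. As $\Delta$ is bounded, we may assume that $D$ is small.

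Let $g_k$ be the largest entry of $g$. The first two terms give $g_l\le CD$ for $l\ne k$, and then $|g_k-1|\le CD$. The third gives $\|a-z_k/\omega\|^2\le CD$. Finally, (B.1) gives $\|w-e_k\|^2\le CD$. ∎

**Lemma 5.** Consider a solution of (1) on a regular sample. Let $\Delta_j=\Delta(\hat a_j,w_j)$, attained at the class $k_j$, and let $R_k=\sum_{j:k_j=k}\|a_j\|$. Then

$$\sum_j\|a_j\|\Delta_j^2\le C\varepsilon\sqrt n,\qquad \sum_j\|a_j\|\Delta_j\le C\sqrt{\varepsilon n},\qquad |R_k-\omega\sqrt{n_k}|\le C\sqrt{\varepsilon n}.$$

*Proof.* By (2), $R(f)\le(1+C\varepsilon)\omega\sum_k\sqrt{n_k}$. Feasibility gives $z_{y_i}\cdot f(x_i)\ge\omega^2$. Summing over $I_k$ yields

$$\omega\sqrt{n_k}\le\sum_j\|a_j\|\,\omega^{-1}(\hat a_j\cdot z_k)g_k(w_j). \tag{B.2}$$

Summing over $k$ and applying Lemma 4 gives the first bound. Cauchy–Schwarz gives the second.

The factor multiplying $\|a_j\|$ in (B.2) is $1\{k_j=k\}+O(\Delta_j+\varepsilon)$. Hence $R_k\ge\omega\sqrt{n_k}-C\sqrt{\varepsilon n}$ for every $k$. The bound on $R(f)=\sum_kR_k$ gives the matching upper bounds. ∎

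We do not assume that (1) has a unique solution. The following weaker property is enough.

**Lemma 6.** Almost surely, all solutions of (1) have the same matrix $W=\sum_j\|a_j\|w_jw_j^\top$. The same holds for every leave-one-out sample.

*Proof.* There are finitely many labellings, so fix one. The set $\mathcal B$ of input tuples for which two solutions have different $W$ is semialgebraic, and hence measurable.

Fix inputs for which (1) is feasible. For positive definite $Q$, let $V(Q)$ be the minimum of $\sum_j\|a_j\|(w_j^\top Qw_j)^{1/2}$ over feasible networks. The function $V$ is finite and concave, so it is differentiable at almost every $Q$. At such a $Q$, the objective of any minimizer is a smooth majorant touching $V$. Therefore

$$\sum_j\|a_j\|\frac{w_jw_j^\top}{(w_j^\top Qw_j)^{1/2}}=2\nabla V(Q).$$

The substitution $w\mapsto Q^{1/2}w$ identifies this problem with (1) for the inputs $Q^{-1/2}x_i$. All solutions of the latter thus have $W=2Q^{1/2}\nabla V(Q)Q^{1/2}$.

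Infeasibility is preserved by the substitution. So for every input tuple, $(Q^{-1/2}x_i)_i\notin\mathcal B$ for almost every $Q$. By Fubini's theorem, some invertible linear image of $\mathcal B$ is Lebesgue-null. Hence $\mathcal B$ is null. ∎

### Proof of Lemma 2

Condition on a regular sample without point $i$, and let $f$ be a solution for it. Let $P$ project onto the span of $e_1,\dots,e_K$, and put $P^\perp=I-P$. We have

$$(w_j-e_{k_j})\cdot x=(w_j-e_{k_j})\cdot Px+w_j\cdot P^\perp x.$$

Since $\sigma$ is 1-Lipschitz, Lemma 5 and Cauchy–Schwarz give

$$\Big\|f(x)-\sum_kz_k\sigma(S_k^{(i)}\cdot x)\Big\|\le C\sqrt{\varepsilon n}\,\|Px\|+\sqrt{R(f)}\,\|W^{1/2}P^\perp x\| .$$

By Lemma 6, the right side is the same for all solutions. Moreover, $R(f)\le C\sqrt n$ and

$$\|W^{1/2}P^\perp\|_F^2\le\sum_j\|a_j\|\Delta_j^2\le C\varepsilon\sqrt n.$$

By (G1), the right side at $x=x_i$ has sub-Gaussian norm $O(\sqrt{\varepsilon/L})$. It is therefore negligible. ∎

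## C Exact solution for two classes: Proofs

### Proof of Lemma 3

Put $D(w)=\sum_i\alpha_iy_i\sigma(w\cdot x_i)$. Taking inner products of the first equation in (5) with $u_s$ gives

$$sD(\hat u_s)=1,\qquad U_++U_-=\sum_i\alpha_i.$$

**Part (a).** Let $w$ be a unit vector and $B=\{i\in I_s:w\cdot x_i<0\}$. Since $\alpha_i\sigma(t)\ge\gamma_it$, we have $sD(w)\le w\cdot(\hat u_s-\sum_{i\in B}\alpha_ix_i)$. By regularity,

$$\Big\|\hat u_s-\sum_{i\in B}\alpha_ix_i\Big\|^2\le1-\sum_{i\in B}\frac{\alpha_i}{U_s}\big(2p_i-(1+\varepsilon)b_i\big).$$

Hence $sD(w)\le1$, with equality only if $B$ is empty and $w=\hat u_s$. Every feasible network therefore satisfies

$$U_++U_-=\sum_i\alpha_i\le\sum_i\alpha_iy_if(x_i)=\sum_ja_jD(w_j)\le\sum_j|a_j| .$$

So the network from (4) is optimal. Since all $\alpha_i>0$, every solution interpolates the labels. Its neurons have the directions $\hat u_\pm$, so it equals $\kappa_+\sigma(u_+\cdot x)-\kappa_-\sigma(u_-\cdot x)$ for some $\kappa_\pm\ge0$.

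For $i\in I_s$, interpolation gives $(\kappa_s-1)p_i=(\kappa_{-s}-1)\sigma(q_i)$, where $0\le\sigma(q_i)<p_i$. Applying this to both classes forces $\kappa_+=\kappa_-=1$.

**Part (b).** By symmetry, let $y_i=+$. Put $w=\hat u_+-\alpha_ix_i^*/\|x_i^*\|^2$. Only the pre-activation at $x_i$ changes, so $D(w)\ge1-\alpha_ip_i/U_+$. Since $\hat u_+\cdot x_i^*=\alpha_i$ and $\|x_i^*\|^2\le1/(1-\varepsilon)$,

$$\|w\|\le1-(1-\varepsilon)\alpha_i^2/2<D(w).$$

Add to (4) a variable $t\ge0$ with cost $t\|w\|$, and add $ty_j\sigma(w\cdot x_j)$ to the left sides of both constraints at each $x_j$. Suppose $(u_+,u_-,0)$ were optimal for this convex program. Its multipliers would satisfy the first equation in (5), which determines them because the inputs are linearly independent. The KKT condition for $t$ would then give $D(w)\le\|w\|$, a contradiction.

So there is a cheaper feasible triple. Since $\sigma(p)\ge p$, it defines a feasible network with three neurons. ∎

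### Entrywise estimates

The next lemma is also used in Appendix D.

**Lemma 7.** Work on $\Omega$. Let $u=(u_s)_s$, with one or two components, minimize $\sum_s\theta_s\|u_s\|^2$, where the positive weights have bounded ratios. Suppose each point $i$ imposes a polyhedral constraint on $(u_s\cdot x_i)_s$. Write $u_s=\sum_i\beta_{si}x_i$, and let $u^{(i)}$ be the minimizer without constraint $i$. Then

$$|u_s\cdot x_i-\beta_{si}-u_s^{(i)}\cdot x_i|\le C\varepsilon\max_{s'}|\beta_{s'i}| .$$

*Proof.* Let $\Pi$ be the projection, in the weighted norm, onto the feasible set without constraint $i$. Put $\xi=(\beta_{si}x_i)_s$. The KKT conditions say that $u=\Pi(\xi)$, while $u^{(i)}=\Pi(0)$.

Let $P$ project each component onto the span of the other inputs. The remaining constraints depend only on $Pu$, so

$$u-\xi-u^{(i)}=\Pi(P\xi)-\Pi(0)-P\xi .$$

This vector lies in the range of $P$. Its norm is at most $C\|P\xi\|$, because $\Pi$ is nonexpansive. Take inner products with $x_i$, and use $\|x_i\|^2=1+O(\varepsilon)$ and $\|Px_i\|^2=G_{ii}-1/(G^{-1})_{ii}\le2\varepsilon$. ∎

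**Lemma 8.** For a solution of (4),
$$p_i-b_i\approx H_i^{y_i},\qquad q_i+U_{-y_i}\gamma_i\approx H_i^{-y_i}.$$

*Proof.* On a regular sample, every feasible pair has $u_s\cdot S_s\ge n_s$, and $(u_+^0,u_-^0)$ is feasible. Hence $U_s=(1+O(\varepsilon))\sqrt{\pi_sn}$. In particular, $U_+/U_-$ lies in a deterministic interval $\Theta$ of length $O(\varepsilon)$ around $\sqrt{\pi_+/\pi_-}$.

For $\theta\in\Theta$, let $v(\theta)$ minimize $\|v_+\|^2+\theta\|v_-\|^2$ under the constraints of (4). The KKT conditions show that $u=v(U_+/U_-)$. Comparison with $u^0$, together with $v_s\cdot S_s\ge n_s$, gives

$$\|v_+-S_+\|^2+\theta\|v_--S_-\|^2\le(n_++\theta n_-)\Big(\frac1{1-\varepsilon}-1+\varepsilon\Big)\le C\varepsilon n .$$

Adding the variational inequalities for $v=v(\theta)$ and $v'=v(\theta')$ gives

$$\|v_+-v_+'\|^2+\theta'\|v_--v_-'\|^2\le|\theta-\theta'|\,\|v_-\|\,\|v_--v_-'\|.$$

So $v(\cdot)$ is $C\sqrt n$-Lipschitz. Apply both facts to the sample without $i$. By (G2), $v_s^{(i)}(\theta)\cdot x_i\approx H_i^s$ uniformly over $\Theta$.

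Lemma 7 now gives both claims up to an error $O(\varepsilon b_i)$. If $b_i>0$, then $p_i=1+\sigma(q_i)$, and the two estimates from Lemma 7 imply $b_i\le C(1+\sum_s|v_s^{(i)}\cdot x_i|)$. So $\varepsilon b_i$ is negligible too. ∎

### Proof of Theorem 2

**Part (i).** For small $\eta>0$, Lemma 1(a) gives $|H_i^{y_i}|\le1-3\eta$ for all $i$, w.h.p. All errors in Lemma 8 are at most $\eta$. Since $p_i\ge1$,

$$2\eta\le b_i\le p_i+1-2\eta\le(2-2\eta)p_i .$$

Lemma 3(a) applies.

**Part (ii).** For small $\eta$, Lemma 1(b) gives w.h.p. a non-exceptional $i\in I_+$ whose field is within $\eta$ of $(-1-5\eta,0)$. Lemma 8 gives $b_i\ge p_i+1+3\eta$ and $q_i\le2\eta$. As $b_i>0$, we have $p_i\le1+2\eta$. Thus $b_i\ge2p_i+\eta$, and Lemma 3(b) applies for large $n$. ∎

## D Neural collapse: Proofs

For $h\in[0,\infty)^K$, let $v(h)=\sum_i\beta_i(h)x_i$ be the shortest vector with $\sigma(v\cdot x_i)=h_{y_i}$ for all $i$. The constraint at $x_i$ is $v\cdot x_i=h_{y_i}$ if $h_{y_i}>0$, and $v\cdot x_i\le0$ otherwise. By complementary slackness,

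$$\beta_i(h)\ne0\quad\text{implies}\quad v(h)\cdot x_i=h_{y_i}. \tag{D.1}$$

**Lemma 9.** Fix a class $l$. Uniformly over $h\ge0$ with $\|h-\mathbf 1_l\|\le C\sqrt\varepsilon$, we have $\|v(h)-S_l\|=O(\sqrt{\varepsilon n})$ on regular samples, and
$$v(h)\cdot x_i-\beta_i(h)\approx H_i^l .$$

*Proof.* We may fix the support of $h$, since there are finitely many choices. The vector $\sum_kh_ku_k^0$ is feasible, with squared norm at most $\sum_kh_k^2n_k/(1-\varepsilon)$. Also $v(h)\cdot S_l=h_ln_l$. Expanding $\|v(h)-S_l\|^2$ gives the first claim.

Changing $h$ to $h'$ with the same support translates the feasible set by $\sum_k(h_k'-h_k)u_k^0$. So $v(\cdot)$ is $C\sqrt n$-Lipschitz. By (G2), $v^{(i)}(h)\cdot x_i\approx H_i^l$ uniformly in $h$.

Lemma 7 gives the second claim up to $O(\varepsilon|\beta_i|)$. By (D.1) and Lemma 7, $|\beta_i|\le C(1+|v^{(i)}\cdot x_i|)$, so this term is negligible. ∎

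### Proof of Theorem 3(i)

All $o(1)$ terms below are uniform in $i$, w.h.p.

**Step 1: coefficients.** The vector in (6) is $u_k=v(\mathbf 1_k)$, and $U_k:=\|u_k\|=(1+o(1))\sqrt{n_k}$. Write

$$u_k=\sum_{i\in I_k}b_ix_i-\sum_{i\notin I_k}\gamma_{ik}x_i .$$

Here $\gamma_{ik}\ge0$ and $\gamma_{ik}\,u_k\cdot x_i=0$. Hence $\sum_{i\in I_k}b_i=U_k^2$. By Lemma 9,

$$b_i=1-H_i^{y_i}+o(1),\qquad \gamma_{ik}=\sigma(H_i^k)+o(1).$$

For $i\in I_k$, define the slack $s_i=b_i/U_k-\sum_{l\ne k}\gamma_{il}/U_l$. For small $\eta$, Lemma 1(a) gives $\|H_i\|_\infty\le1-2\eta$ for all $i$. Therefore

$$U_ks_i=1-H_i^k-\sum_{l\ne k}\sqrt{\pi_k/\pi_l}\,\sigma(H_i^l)+o(1).$$

The quantity subtracted from $1$ is a maximum of finitely many forms $\lambda\cdot H_i$, each with $\sum_l\lambda_l^2\pi_l\le K\pi_1$. Since $d\ge(2+\zeta)KN\log n$, Lemma 1(a) gives, for small $\eta$ and all $i\in I_k$,

$$U_ks_i\ge\eta,\qquad \eta\le b_i\le2-\eta .$$

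**Step 2: dual variables.** For $i\in I_k$ and $l\ne k$, put $\alpha_{il}=\gamma_{il}/U_l+t_{kl}s_i$. Choose $t_{kl}$ so that $\sum_{i\in I_k}\alpha_{il}=U_k/(K-1)$. Summing over $l$ shows that $\sum_lt_{kl}=1$, and hence $\sum_l\alpha_{il}=b_i/U_k$.

The vector $(H_i^l)_i$ equals $(G-\operatorname{diag}G)1_{I_l}$, so $\sum_i\|H_i\|^2=o(n)$ on $\Omega$. It follows that $t_{kl}=1/(K-1)+o(1)$, and that

$$\alpha_{il}\ge\frac{\gamma_{il}}{U_l}+\frac c{\sqrt n},\qquad \sqrt{n_k}\,\alpha_{il}=\frac1{K-1}+O(\|H_i\|)+o(1). \tag{D.2}$$

Set $\Lambda_i=\sum_{l\ne k}\alpha_{il}(z_k-z_l)$. Then $z_k\cdot\Lambda_i=b_i/U_k$, $z_l\cdot\Lambda_i=-\alpha_{il}$ and $\|\Lambda_i\|\le C/\sqrt n$. Moreover,

$$\sum_{i\in I_k}\Lambda_i=\frac{U_kz_k}{\omega^2},\qquad \sum_{i\in I_k}\Big\|\Lambda_i-\frac{z_k}{\omega^2\sqrt{n_k}}\Big\|^2=o(1). \tag{D.3}$$

**Step 3: the certificate.** For $\|a\|=\omega$ and $\|w\|=1$, put $D(a,w)=\sum_i(a\cdot\Lambda_i)\sigma(w\cdot x_i)$. We claim that $D\le1$, with equality only at the pairs $(z_k,\hat u_k)$.

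Suppose $D(a,w)\ge1$. By (D.3), $D(a,w)=F(a/\omega,w)+o(1)$ uniformly. Lemma 4 then gives a class $k$ such that

$$a=\rho z_k+\delta,\qquad \delta\perp z_k,\qquad \|\delta\|=o(1),\qquad \rho=\sqrt{1-\|\delta\|^2/\omega^2}.$$

For $i\notin I_k$, (D.2) gives $a\cdot\Lambda_i\le-\rho\gamma_{ik}/U_k\le 0$. Let $B=\{i\in I_k:w\cdot x_i<0\}$. Then $D(a,w)\le w\cdot(\rho\hat u_k+r)$, where

$$r=\sum_{i\in I_k\setminus B}(\delta\cdot\Lambda_i)x_i-\frac\rho{U_k}\sum_{i\in B}b_ix_i .$$

On $I_k$ we have $\hat u_k\cdot x_i=1/U_k$, and $\sum_{i\in I_k}\delta\cdot\Lambda_i=0$ by (D.3). Together with regularity and the second part of (D.3), this gives

$$\hat u_k\cdot r=-U_k^{-2}\sum_{i\in B}(b_i+o(1)),\qquad \|r\|^2\le o(1)\|\delta\|^2+(1+\varepsilon)U_k^{-2}\sum_{i\in B}b_i^2 .$$

Consequently,

$$\|\rho\hat u_k+r\|^2\le1-(\omega^{-2}-o(1))\|\delta\|^2-U_k^{-2}\sum_{i\in B}\big(b_i(2-b_i)-o(1)\big).$$

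Since $\eta\le b_i\le2-\eta$, the assumption $D\ge1$ forces $\delta=0$, $B=\emptyset$, $w=\hat u_k$ and $D=1$. This proves the claim.

**Step 4: optimality.** Every feasible network satisfies

$$\sum_kU_k=\sum_{i,l}\alpha_{il}\le\sum_i\Lambda_i\cdot f(x_i)=\sum_j\frac{\|a_j\|}\omega D(\omega\hat a_j,w_j)\le\frac{R(f)}\omega .$$

The network $\sum_kz_k\sigma(u_k\cdot x)$ attains equality. Any other solution must use only the directions $(z_k/\omega,\hat u_k)$. As all $\alpha_{il}>0$, it must also make every constraint tight. This fixes the total weight in each direction. ∎

### Proof of Theorem 3(ii)

Choose $\tau>1$ close to one, and put $h_l^*=(\tau/K)\sqrt{\pi_l/\pi_1}$. Then $\mathcal I(h^*)L=\tau^2d/(2KN)$, so Lemma 1(b) applies. Fix a sufficiently small $\eta$. W.h.p. some $i\in I_1$ has $\|H_i-h^*\|_\infty\le\eta$ and all errors in Lemma 9 at most $\eta$.

Suppose a solution is collapsed. By Lemma 5, each class $l$ has a neuron $j_l$ with $k_{j_l}=l$ and $\Delta_{j_l}=O(\sqrt\varepsilon)$. The vector $v_l=\sqrt{n_l}\,w_{j_l}$ has a constant activation on each class, and these activations form a vector $h=\mathbf 1_l+O(\sqrt\varepsilon)$. By optimality $v_l=v(h)$, since a shorter vector with the same activations would lower the cost.

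Lemma 9 therefore bounds the coefficient of $x_i$ in $v_l$:

$$v_l\cdot x_i^*\le1\{l=1\}-h_l^*+3\eta .$$

For $l\ne1$ this is negative, so $v_l\cdot x_i\ge0$ by (D.1). Also $v_1\cdot x_i>0$.

Put $t_1=1+\eta$ and $t_l=1$ for $l\ne1$. For small $t>0$, add $t\,t_l\,x_i^*/\|a_{j_l}\|$ to each $w_{j_l}$. Among the training outputs, only the one at $x_i$ changes. Since $\sum_lz_l=0$, it changes by

$$t\sum_lt_l\hat a_{j_l}=t\big(\eta z_1/\omega+o(1)\big).$$

This increases the margin at $x_i$, so the network stays feasible. The derivative of the cost at $t=0$ is

$$\sum_l\frac{t_l\,v_l\cdot x_i^*}{\sqrt{n_l}}\le\frac{1-\tau+O(\eta)}{\sqrt{n_1}}<0 .$$

This contradicts optimality. ∎
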